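# A Short Proof of Logarithmic Regret for Centralized Opportunistic Routing with Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the centralized routing algorithm ORL of Tehrani, Zhao, and Javidi. They stated, with the proof omitted, that its regret over $T$ packets is $O(NG\log T)$, where $N$ is the number of nodes and $G$ is a prescribed exploration constant. We give a short proof based on a maximum principle and on Hoeffding's inequality for one scalar per node. One argument covers both dependent and independent links and gives a sufficient $G$ that is free of the node degree. The implied constant depends on the costs, the reward, and the weakest link. The statement needs three conventions: the gap parameter covers all options that the router compares, the prescribed constants are computed with the delivery reward normalized to at most one, and the target of an exploration packet always transmits. We show that it is false if any one of these is removed.**

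***Index Terms*—Opportunistic routing, regret, online learning, maximum principle.**

## I. Introduction

A wireless transmission is heard by a random set of nodes, and opportunistic routing picks the next relay after seeing this set. When the distribution of the set is known, Lott and Teneketzis [2] showed that an index policy is optimal. The indexes solve a fixed-point equation, and the packet goes to the recipient with the smallest index.

For an unknown distribution, Tehrani, Zhao, and Javidi [1] proposed Opportunistic Routing with Learning (ORL). It spends about $G\log T$ of the first $T$ packets on sampling the nodes, and it routes the others by estimated indexes. Their main result, Theorem 1 of [1], asserts regret $O(NG\log T)$. There $G$ is proportional to $4^B$ for general links and to $B^2$ for independent links, where $B$ bounds the node degree. The proof is omitted in [1], and we know of no published one.

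The standard approach to such a result is a simulation lemma for stochastic shortest paths, such as the one in [3]. One estimates each broadcast distribution, which can have exponentially many outcomes, in the $\ell_1$ norm. One then transfers termination and policy values between the true and the estimated model, for the optimal policy of each. Independent links need a separate estimate to avoid the exponential dependence on $B$.

In this paper we bypass these steps. We compare the two fixed-point equations at the single node where their solutions disagree most. This needs only one accurate sample mean per node, so neither the number of outcomes nor the dependence among links plays any role. Both parts of the theorem follow at once, with the constants of [1]. The statement in [1] does need three conventions, which are given in Sec. III-B and shown to be necessary in Sec. IV. The distributed algorithm of [1] is not treated here.

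The ingredients have clear precedents. The split of the regret along a deterministic exploration sequence is that of Vakili, Liu, and Zhao [4]. Testing the empirical model against the true value function is a standard device, used for example in [5]. That a Bellman error small relative to the stage cost gives a small relative error in value underlies [6], [7], and [3]. The closest routing analysis we know is by Nourzad and Krishnamachari [8]. It uses dummy packets and a union bound over anypaths, and its regret has order $f(T)\log T$ with $f(T)\to\infty$. Logarithmic regret has also been reported for algorithms based on probing packets [9] and on Thompson sampling [10]. None of the results in [3]–[10] is used below.

## II. Problem Statement

The nodes are $1,\dots,N$, with source $1$ and destination $N\ge2$. A transmission by node $i$ costs $c_i>0$. It is received by a random set $S$ with $i\in S\subseteq\mathcal N(i)$, drawn independently of the past from an unknown distribution $P(\cdot|i)$. We write $\mathbb E_i$ for expectation under this distribution. After each transmission, the router either selects one member of $S$ to hold the packet or drops it. Delivery to node $N$ earns a reward $R>0$.

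A pair $(i,j)$ with $j\ne i$ is a *link* if $j$ hears $i$ with positive probability. As ORL presupposes, the controller has a route of links from the source to every node. Let $p$ be the smallest success probability of a link, and put
$$c=\min_i c_i,\qquad C=\sum_i c_i .$$

Let $V^*(1)$ be the optimal expected cost minus reward of one packet under the known model. The regret of a packet is its expected cost minus reward, less $V^*(1)$. The regret $U_T$ is the sum over the first $T$ packets. Logarithms are natural.

## III. Centralized Opportunistic Routing

### A. The Indexes under a Known Model

The indexes of [2] satisfy $V^*(N)=-R$ and $V^*(i)=\min\{0,\ c_i+\mathbb E_i[\min_S V^*]\}$ for $i<N$, where $\min_S f$ means $\min_{j\in S}f(j)$.

It is convenient to charge $R$ for a drop instead of paying $R$ for a delivery, and to regard dropping as handing the packet to a fictitious node $d$. From now on $d$ belongs to every reception set, and a new packet starts with the set $\{1,d\}$. The equation becomes
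$$Q(N)=0,\qquad Q(d)=R,\qquad Q(i)=c_i+\mathbb E_i\big[\min_S Q\big]\quad(1\le i<N),\tag{1}$$
with $V^*(i)=\min\{Q(i),R\}-R$. For any broadcast model, (1) has a nonnegative solution, since its iterates from zero increase and are bounded by $c_i+R$. Note that $0\le\min_SQ\le R$.

Define the *loss* of selecting $j$ from $S$ as $Q(j)-\min_SQ$. For any routing rule with a finite expected number of transmissions,
$$\text{regret of the packet}=\mathbb E[\text{sum of its losses}].\tag{2}$$
To see this, let $M$ be the minimum of $Q$ over the current set, so that initially $M=V^*(1)+R$. By (1), selecting a transmitter $j$ costs $c_j$ and changes $M$ in expectation by the loss minus $c_j$. Selecting $j\in\{d,N\}$ ends the route with the charge $Q(j)$, which is $M$ plus the loss. Summing over the decisions gives (2), by optional stopping with bounded increments.

Let $\Delta^*$ be the smallest positive loss over all sets $S$ that can occur and all $j\in S$. Ties between indexes are allowed. Dropping a packet that the destination has heard has loss $R$, so $\Delta^*\le R$.

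### B. Routing with Learning

ORL handles the packets in sequence. Let $\mathcal E(t)$ be the set of exploration packets among the first $t$. Packet $1$ explores, and packet $t>1$ explores if $|\mathcal E(t-1)|<G\log t$. The schedule is therefore deterministic, and
$$|\mathcal E(T)|\le 1+G\log T.\tag{3}$$

The controller records reception sets during exploration packets. It may record all transmissions, or only the first by each node for each packet; the proof is the same. Let $n_i$ be the number of sets recorded at node $i$, and let $\hat{\mathbb E}_i$ denote the average over them. While $n_i=0$, we take $\hat{\mathbb E}_i$ to put all its mass on $\{i,d\}$. Let $\hat Q\ge0$ solve (1) with $\hat{\mathbb E}_i$ in place of $\mathbb E_i$. These quantities are updated between packets.

- An *exploitation* packet always goes to the member of the current set with the smallest $\hat Q$. Ties are broken by a fixed order.
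- An *exploration* packet is aimed at a target $l<N$ with the smallest $n_l$. It follows a least-hop route to $l$, repeating each hop until it succeeds. The target transmits, and the packet, unless already delivered, continues under the exploitation rule.

We adopt three conventions in reading Theorem 1 of [1].

(a) *The gap.* We require $0<\Delta<\Delta^*$. The upper limit printed in [1] is $\min_i\min_{j\in\mathcal N(i)}|V^*(i)-V^*(j)|$, which is zero because $i\in\mathcal N(i)$. Excluding $j=i$ is not enough, since the router also compares recipients with each other and with dropping.

(b) *The unit of cost.* The constants $G$ of [1] change when all costs and the reward are rescaled. We compute them in a unit for which $R\le1$. This does not restrict the network.

(c) *The target transmits.* It does so at least once, even if its estimate favors dropping or the destination has overheard the packet. The description in [1] exempts the target in the latter case.

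*Theorem 1:* Let the links be arbitrarily dependent, let $0<\Delta<\Delta^*$, and run ORL as described above with
$$G\ \ge\ G_0\triangleq\frac{2NR^4}{c^2\Delta^2}.$$
Then, for all $T\ge1$,
$$U_T\le\Big(R+\frac{2C}{p}\Big)\big(1+7G\log T\big).\tag{4}$$
Thus $U_T=O(NG\log T)$, with a constant depending only on $R$ and $\max_ic_i/p$. In particular, let $R\le1$, $B\ge\max_i|\mathcal N(i)|$, and $\alpha=R\sum_i1/c_i$. Then the bound holds in both cases of [1]:

1. general links, with $G=N\alpha^24^B/(2\Delta^2)$;
2. independent links, with $G=N\alpha^2B^2/(2\Delta^2)$. This value also suffices for dependent links.

*Proof:* Put $\eta=\Delta/(2R)<1/2$. Call the estimates *accurate* if
$$\Big|\hat{\mathbb E}_i\big[\min_SQ\big]-\mathbb E_i\big[\min_SQ\big]\Big|<\eta c\qquad(1\le i<N).\tag{5}$$
Both terms involve the true $Q$, which does not depend on the data.

*Step 1: Accurate estimates cause no loss.* Let $D$ be the maximum of $|Q-\hat Q|-\eta\hat Q$ over all nodes, including $d$. Then
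$$(1-\eta)\hat Q-D\ \le\ Q\ \le\ (1+\eta)\hat Q+D.$$
For $1\le i<N$, take the minimum over $S$ and apply $\hat{\mathbb E}_i$. Since $\hat{\mathbb E}_i[\min_S\hat Q]=\hat Q(i)-c_i$, this gives
$$\Big|c_i+\hat{\mathbb E}_i\big[\min_SQ\big]-\hat Q(i)\Big|\le\eta\big(\hat Q(i)-c_i\big)+D.$$
By (1) and (5), it follows that $|Q(i)-\hat Q(i)|<\eta\hat Q(i)+D$. The maximum $D$ is therefore attained at $d$ or $N$, where $Q=\hat Q$. Hence $D\le0$.

Now suppose that the exploitation rule selects $j$ from $S$. Then $\hat Q(j)\le\hat Q(d)=R$, and for every $k\in S$,
$$Q(j)-Q(k)\le(1+\eta)\hat Q(j)-(1-\eta)\hat Q(k)\le2\eta\hat Q(j)\le\Delta<\Delta^*.$$
So the loss is zero.

*Step 2: Every packet has bounded regret.* Fix any recorded data, and suppose that the exploitation rule lets node $i$ transmit. Then $\hat{\mathbb E}_i[\min_S\hat Q]<\hat Q(i)\le\hat Q(d)$. Hence some node $j\ne d$ with $\hat Q(j)<\hat Q(i)$ has been seen to hear $i$, and $(i,j)$ is a link. Each transmission by $i$ thus passes the packet on with probability at least $p$. The packet never returns, because a transmitter belongs to its own reception set and so hands over only to a node of higher priority. The expected transmission cost under the exploitation rule is therefore at most $C/p$.

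The route to an exploration target, including the target's transmission, also costs at most $C/p$ in expectation. Since $V^*(1)\ge-R$, every packet has conditional regret at most $L=R+2C/p$ given the past. By Step 1 and (2), an exploitation packet with accurate estimates has conditional regret zero.

*Step 3: Inaccurate estimates are rare.* If $c>R$, every exploitation packet is dropped at the source with no loss, and (4) follows from (3) and Step 2. So assume $c\le R$, and put $\kappa=2\eta^2c^2/R^2=N/G_0\le1/2$.

Let $t$ be an exploitation packet, and let $m=\min_{i<N}n_i$ when it starts. Each earlier target had a count of at most $m$ when it was chosen, and its count then increased. No node was therefore a target more than $m+1$ times, so
$$N(m+1)\ge|\mathcal E(t-1)|\ge G\log t.$$

We may draw in advance an i.i.d. sequence of reception sets for each node, and reveal its next term at each recorded transmission. Hoeffding's inequality [11] states that the mean of $n$ i.i.d. variables in $[0,R]$ deviates from its expectation by $x$ or more with probability at most $2e^{-2nx^2/R^2}$. The first $n$ sets of node $i$ thus violate (5) with probability at most $2e^{-\kappa n}$, trivially so for $n=0$. Summing over $i$ and over all $n\ge(G/N)\log t-1$ gives
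$$\Pr[\text{inaccurate at }t]\le\frac{2Ne^{2\kappa}}{e^{\kappa}-1}\,t^{-G/G_0}\le\frac{2eN}{\kappa}\,t^{-G/G_0}\le6G_0\,t^{-G/G_0}.$$
Together with (3) and Step 2, this yields
$$U_T\le L\Big(1+G\log T+6G_0\sum_{t=2}^Tt^{-G/G_0}\Big)\le L\,(1+7G\log T).$$

Finally, $B\ge2$ and $\alpha\ge R/c$. Both listed values of $G$ are thus at least $2NR^2/(c^2\Delta^2)$, which is at least $G_0$ when $R\le1$. ■

*Remark:* With independent links, one might instead estimate $P(\cdot|i)$ by the product of the empirical link distributions. Theorem 1 still holds, by Hoeffding's averaging device for U-statistics [11]. Arrange $n$ samples in a table with one column per link, and shift each column cyclically. Every choice of shifts leaves $n$ i.i.d. rows, and the product estimate of $\mathbb E_i[\min_SQ]$ is the average of the resulting sample means over all shifts. By convexity, its error $Z$ satisfies the same bound $\mathbb E e^{\lambda Z}\le e^{\lambda^2R^2/(8n)}$ as the error of a sample mean. This gives the tail bound of Step 3. Steps 1 and 2 are unchanged.

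## IV. Necessity of the Conventions

The proof above does not depend on this section. Here we show that none of the conventions (a)–(c) can be omitted.

*Proposition 1:* In each of the following cases, with the other two conventions retained, there is a network on which ORL has $\liminf_{T\to\infty}U_T/\sqrt T>0$.

(a) $G$ is either constant of [1], and $\Delta$ is only required to lie below $|V^*(i)-V^*(j)|$ for all $i$ and all $j\in\mathcal N(i)\setminus\{i\}$.

(b) $G$ is either constant of [1], computed in an arbitrary unit of cost.

(c) $G>0$ is arbitrary, and an exploration packet ends as soon as the destination hears it.

*Proof:* Take $N=4$, $R=1$, and $0<\varepsilon\le1/2$. Let $c_3=(1+\varepsilon)/4$, and let all other costs be $1/4$. The links $(1,2)$, $(1,3)$, and $(3,4)$ always succeed, and the link $(2,4)$ succeeds with probability $q=1/(1+2\varepsilon)$. The links are independent, $B=3$, and
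$$Q(1)=\frac{2+\varepsilon}4,\qquad Q(2)=\frac{1+2\varepsilon}4,\qquad Q(3)=\frac{1+\varepsilon}4,\qquad\Delta^*=\frac\varepsilon4.$$

Consider an exploitation packet $t$ that follows at least three exploration packets, so that nodes $1,2,3$ have all been sampled. Suppose that the first $|\mathcal E(t-1)|$ sets in the sequence of node $2$ all contain the destination. By (3), this has probability at least $q\,t^{-\gamma}$, where $\gamma=G\log(1+2\varepsilon)$. On this event node $2$ has transmitted at most once per exploration packet, always successfully. Hence
$$\hat Q(2)=\tfrac14<\hat Q(3)<\hat Q(1)=\tfrac12,$$
and packet $t$ goes to node $2$ with loss $\varepsilon/4$. By (2), no packet has negative regret. Therefore
$$U_T\ge\frac{\varepsilon q}{4}\,\big(T-O(\log T)\big)\,T^{-\gamma},$$
and for (a) and (b) it suffices to arrange $\gamma\le1/2$.

For (a), take $\Delta=1/10$. This is admissible because the indexes at the two ends of any link differ by at least $1/8$. Since $\alpha\le16$, both values of $G$ are bounded uniformly in $\varepsilon$. Thus $\gamma\le1/2$ for small $\varepsilon$.

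For (b), take $\varepsilon=1/2$ and $\Delta=1/10<\Delta^*$, and multiply $R$, $\Delta$, and all costs by $\lambda$. All indexes and losses are multiplied by $\lambda$, while $\alpha$ is unchanged and $G$ is divided by $\lambda^2$. Thus $\gamma\le1/2$ for large $\lambda$.

For (c), relabel the destination as $5$ and add a node $4$ with cost $1/4$ and no outgoing links. Let the source reach either $\{1,2,3\}$ or $\{1,2,3,4,5\}$, each with probability $1/2$. Break ties among targets by the smallest label. Node $4$ never transmits. So, almost surely, nodes $1,2,3$ are sampled in turn, after which node $4$ is the target forever and node $2$ is never sampled again. With probability $q$, the only record of node $2$ is a success. Every later exploitation packet then has expected loss at least $\varepsilon/8$, so the regret is linear. ■

The gap must also cover the option of dropping. Take two nodes with $R=1$, costs $1-\varepsilon$, link probability $1-2\varepsilon$, and $\Delta=1/2$. The two values of $V^*$ differ by $1$, but $Q(1)=1+\varepsilon$, so transmitting has loss $\varepsilon$. An unbroken run of successes gives $\hat Q(1)=1-\varepsilon$, and the source then transmits. For small $\varepsilon$, the calculation above again gives regret of order at least $\sqrt T$.

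## V. Conclusion

Under three necessary conventions, concerning the gap, the unit of cost, and the transmission by the target, the logarithmic regret of ORL follows from a maximum principle and one sample mean per node. The proof gives an explicit bound for every horizon. It also shows that the exploration constant prescribed in [1] for independent links already suffices for dependent ones.
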